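# Learning from a Markovian Trajectory with Hidden States and One Gradient per Step: Three States Are Nearly the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization along one trajectory of a finite Markov chain whose hitting time is at most a fixed $\tau$. The states are hidden, and each step supplies one gradient. For bounded hitting time, Sun and Wei state sample complexity lower bounds of order $\tau\epsilon^{-4}$ under smoothness and $\tau\epsilon^{-3}$ under mean-squared smoothness. However, the hitting time of their hard chain diverges as $\epsilon\to0$.

We determine the correct exponents. First, three states of nearly equal probability force every randomized algorithm to draw $\tilde\Omega(\epsilon^{-4})$ and $\tilde\Omega(\epsilon^{-3})$ samples, respectively. The hard chain depends on $\epsilon$, has hitting time at most 4, and may be known to the algorithm. Second, some loss in these bounds is unavoidable. For every fixed $\tau$, an algorithm that knows the stationary distribution needs only $o(\epsilon^{-4})$ and $o(\epsilon^{-3})$ samples in expectation. Its gain is an iterated logarithm.

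## 1 Introduction

In reinforcement learning and decentralized optimization, gradients are often collected along a Markov chain that the learner cannot restart or steer. Sun and Wei [14] ask how many such samples are needed to find a point with gradient norm at most $\epsilon$. They propose MaC-SPIDER, which uses $O(\epsilon^{-3})$ samples. They also state lower bounds of order $\tau\epsilon^{-4}$ and $\tau\epsilon^{-3}$ for chains with hitting time $O(\tau)$.

A bounded hitting time is a strong restriction. It allows at most $\tau$ states, each of stationary probability at least $1/\tau$. The standard hard instances [2] rely on a sample of probability about $\epsilon^2$, and so does the chain in [14], which therefore lies outside the stated class (Remark 3.2). Indeed, if the states are visible and their probabilities known, the problem is a finite sum and $O(\epsilon^{-2})$ samples suffice.

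The formal protocol of [14] also has a weaker reading, in which the iterates depend only on the returned gradients and each query point receives its own samples. We study this model. With all other parameters fixed and $\epsilon\to0$, our contributions are as follows.

- For smooth objectives, we prove a lower bound of order $\epsilon^{-4}/\log^7(1/\epsilon)$ using three hidden states and bounded noise. It holds for all randomized algorithms.
- When every sample function is smooth, a three-state chain gives a lower bound of order $\epsilon^{-3}/\log^6(1/\epsilon)$.
- For every fixed hitting time and known stationary distribution, we attain $o(\epsilon^{-4})$ expected samples under smoothness and $o(\epsilon^{-3})$ under mean-squared smoothness. Thus the exponents stated in [14] are correct in this model, but the bounds fail even without their factor $\tau$.

**Variance reduction under Markov sampling.** Batched methods achieve $\tilde O(\epsilon^{-4})$ [3, 6]. SPIDER [9] and MaC-SPIDER [14] achieve $O(\epsilon^{-3})$ by evaluating samples at two points. MC-SAG [8] achieves order $\epsilon^{-2}$ using state labels. Our algorithm needs neither labels nor second evaluations. Its rounding step is in the spirit of [11]. Its analysis uses the multiscale parallelogram argument behind the non-embeddability of trees in Hilbert space [4, 12].

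**Lower bounds for stochastic optimization.** The closest work is [2], which proves $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$ when arbitrarily rare samples are allowed. For a fixed hitting time, the valid lower bounds known to us have order at most $\epsilon^{-2}$. These include the bounds for exact gradients [5], Markov sampling [8] and finite sums [9, 13]. We borrow the chaining of stages from [5], the smooth noise cutoff from [2], and the use of slightly biased coins from [1]. Each stage encodes noisy search in a tree [7, 10]. The new ingredient is a smooth realization of this search in which an unsolved stage allows only three possible gradients at any point.

## 2 Problem Formulation

Let $P$ be an irreducible chain on a finite set $\mathcal S$, with stationary distribution $\pi$. The objective is
$$F(x)=\sum_{s\in\mathcal S}\pi_s f(x;s),$$
where each $f(\cdot;s)$ is continuously differentiable. Write $g(x;s)=\nabla f(x;s)$.

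### 2.1 Function class

The class $\mathcal F(\Delta,L)$ consists of the functions $F:\mathbb R^d\to\mathbb R$, in any dimension, with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$.

### 2.2 Algorithm class

At step $t$ the algorithm chooses $x_t$, the chain moves from $s_{t-1}$ to $s_t$, and the algorithm observes only $g(x_t;s_t)$. Eventually it stops and outputs $\hat x$. Its decisions are arbitrary measurable functions of past observations and a random seed.

### 2.3 Markov-chain class

As in [14], let
$$\tau_{hit}=\max_{v,w}\mathbb E\big[\inf\{t\ge1:s_t=w\}\mid s_0=v\big].$$
For an integer $\tau$, let $\mathcal M(\tau)$ be the class of chains with $\tau_{hit}\le\tau$. The mean return time to $s$ is $1/\pi_s$ by Kac's formula. Hence these chains satisfy $\pi_s\ge1/\tau$ and $|\mathcal S|\le\tau$.

### 2.4 Oracle classes

**Assumption 2.1.** $\mathbb E_\pi\|g(x;s)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

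**Assumption 2.2.** $\mathbb E_\pi\|g(x;s)-g(y;s)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

The *smooth setting* requires $F\in\mathcal F(\Delta,L)$ and Assumption 2.1. The *mean-squared smooth setting* adds Assumption 2.2.

### 2.5 Sample complexity measures

In the smooth setting, define
$$N^\epsilon(\tau)=\sup_{P\in\mathcal M(\tau)}\ \inf_{\mathcal A}\ \sup_{f,\,s_0}\ \mathbb E[\text{number of steps}].$$
The infimum is over algorithms that guarantee $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ for every admissible $f$ and $s_0$. They may depend on $P$, the dimension and the parameters. Define $\bar N^\epsilon(\tau)$ in the same way for the mean-squared smooth setting.

## 3 Algorithm-independent Lower Bounds

**Theorem 3.1.** There is a numerical constant $c>0$ such that, for all $L,\Delta,\sigma>0$, all $\tau\ge4$ and all $\epsilon\le\epsilon_0(L,\Delta,\sigma)$,
$$N^\epsilon(\tau)\ge\frac{c\,L\Delta\sigma^2}{\epsilon^4\log^7(1/\epsilon)},\qquad \bar N^\epsilon(\tau)\ge\frac{c\,L\Delta\sigma}{\epsilon^3\log^6(1/\epsilon)}.$$
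The hard chain draws three states independently from a distribution that tends to the uniform one as $\epsilon\to0$. The instances satisfy $\|g(x;s)-\nabla F(x)\|\le\sigma$ for all $x,s$. In the second bound, every $f(\cdot;s)$ is $L$-smooth.

The proof is in Appendices A–C.

**Remark 3.2.** In the chain of [14, Appendix A.1], state $0$ is entered from one other state with probability $q$ and is left with probability $1/2$. Hence $\pi_0\le2q$, and the hitting time is at least $1/(2q)$. The proof there takes $q=\Theta(\epsilon^2/\sigma^2)$, so the hitting time is unbounded.

**Remark 3.3.** Hiding the states is necessary. With labels, visiting every state gives $\nabla F(x)$ exactly in at most $\tau^2$ expected steps. Gradient descent then uses $O(\tau^2L\Delta/\epsilon^2)$ samples.

## 4 Near Min-max Optimality

In this section and Appendix D, $C$ denotes constants that depend only on $\tau$. Proofs are in Appendix D.

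The probability of observing a given gradient at $x$ is a subset sum of $\pi$. We round $\pi$ so that sums that are hard to distinguish become equal. Let
$$V_\delta=\operatorname{span}\{\mathbf 1_U-\mathbf 1_{U'}:\ U,U'\subseteq\mathcal S,\ |\pi(U)-\pi(U')|\le\delta\}.$$
Let $\pi^\delta$ be the orthogonal projection of $\pi$ onto $V_\delta^\perp$, rescaled to have sum one. Put $F^\delta=\sum_s\pi^\delta_sf(\cdot;s)$.

**Lemma 4.1.** There are $\delta_*>0$ and $C_1\ge1$, depending only on $\tau$, such that for $0<\delta\le\delta_*$ the vector $\pi^\delta$ is well defined and the following hold.

1. $\|\nabla F^\delta-\nabla F\|\le C_1\delta\sigma$. Under Assumption 2.2, $\nabla F^\delta-\nabla F$ is $C_1\delta L$-Lipschitz.
2. From any state of the chain, $C\delta^{-2}\log(2+\delta\sigma/\eta)$ samples at $x$ estimate $\nabla F^\delta(x)$ with expected error at most $\eta$.

Write $\log^{(k)}$ for the $k$-fold iterated logarithm. Set
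$$a=\epsilon/100,\qquad \alpha_i=\log^{(3\tau+4-3i)}(1/\epsilon),\qquad \delta_i=\alpha_ia/\sigma\qquad(0\le i\le\tau+1).$$
The $\tau+2$ spaces $V_{\delta_i}$ are nested and have dimension at most $\tau$. We can therefore fix $i$ with $V_{\delta_i}=V_{\delta_{i+1}}$. The surrogate $\bar F=F^{\delta_i}=F^{\delta_{i+1}}$ has the accuracy of the finer scale and the evaluation cost of the coarser one. Define
$$A=C_1\alpha_i,\qquad m=\lceil A^6\rceil,\qquad H=4^m,\qquad \gamma=3A/\sqrt m,\qquad b=\lceil32\tau^2\sigma^2/a^2\rceil.$$

Let $\lambda=a/L$ in the smooth setting and $\lambda=\sigma/(AL)$ in the mean-squared smooth setting. Replace $f(x;s)$ by $f(\lambda x;s)/(a\lambda)$. In these units:

- the initial gap is at most $T=\Delta/(a\lambda)$, and $F$ is $M$-smooth with $M=L\lambda/a$;
- the remainder $\Gamma=F-\bar F$ is $A$-Lipschitz;
- in the smooth setting $M=1$, and in the other setting $\nabla\Gamma$ is $1$-Lipschitz.

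Given the set of gradient values at a point, $\nabla F$ has at most $\tau^\tau$ candidates there, one for each assignment of states to values. Each phase of the algorithm builds a tree of depth $H$ by following every candidate at every node (Appendix D.2). A node $u$ stores a point $x_u$ and an estimate $\varphi(u)$ of $\bar F(x_u)-\bar F(x_{\rm root})$. An edge $e$ consists of $\lceil M\rceil$ normalized steps of total length at most one. Let $g_e$ be the average of $\|\nabla F\|$ over the starting points of these steps.

Building the tree is cheap, whereas identifying a good child costs $b$ samples. The algorithm therefore tries to skip long stretches by extrapolation.

**Algorithm 1 (Guess-and-Check Descent).** The procedure $\mathrm{Walk}(u,k)$ descends $k$ levels from $u$.

1. If $k=2^m$, take $k$ *paid steps* and return the node reached. A paid step averages $b$ gradients at the current node and follows the edge of the nearest candidate.
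2. Otherwise, set $u'=\mathrm{Walk}(u,k/2)$ and $p=2x_{u'}-x_u$.
3. Among the nodes $k/2$ levels below $u'$, choose $y$ minimizing $\varphi(y)+A\|x_y-p\|$.
4. Estimate $F(x_{u'})-F(x_y)$. If the estimate is at least $k/2$, accept the guess and return $y$. Otherwise return $\mathrm{Walk}(u',k/2)$.

A paid step $e$ has weight $w_e=j/m$, where $j$ is the number of enclosing calls launched in line 4. A phase builds a tree at the current point, initially $0$, and moves to $\mathrm{Walk}(\mathrm{root},H)$. Run complete phases until the total weight reaches $\gamma T$. Choose a paid edge with probability proportional to its weight, and output the starting point of a uniformly chosen step on it.

**Proposition 4.2.** Let $W$ be the total weight of a phase and $D$ its decrease in $F$. For sufficiently small $\epsilon$, conditionally on earlier phases,
$$\mathbb E\sum_{e\text{ paid}}w_eg_e\le5\,\mathbb EW+\gamma H,\qquad H\le2\,\mathbb ED+40\,\mathbb EW.$$
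The phase uses at most $b(4W+6H/m)$ samples.

**Theorem 4.3.** For every $\tau$, all $L,\Delta,\sigma>0$ and all $\epsilon\le\epsilon_0(\tau,L,\Delta,\sigma)$,
$$N^\epsilon(\tau)\le\frac{C\,L\Delta\sigma^2}{\epsilon^4\log^{(3\tau+4)}(1/\epsilon)},\qquad \bar N^\epsilon(\tau)\le\frac{C\,L\Delta\sigma}{\epsilon^3\log^{(3\tau+4)}(1/\epsilon)}.$$
Algorithm 1 attains both bounds. It uses no information about the chain beyond $\pi$ and $\tau$.

**Remark 4.4.** For fixed $\tau\ge4$, the two theorems give $N^\epsilon=\epsilon^{-4+o(1)}$ and $\bar N^\epsilon=\epsilon^{-3+o(1)}$, while $\epsilon^4N^\epsilon\to0$ and $\epsilon^3\bar N^\epsilon\to0$. Algorithm 1 stays in the span of the observed gradients, so it is also zero-respecting in the sense of [14].

## 5 Proof Idea of the Lower Bounds

One of the three states is more likely than the others by a small amount $\delta$. The objective hides $K$ sign strings of length $h\approx\log(1/\epsilon)$. Each string is a leaf of a binary tree, and the objective descends toward that leaf.

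Near a vertex of the tree, the downhill direction is toward the parent or one of the two children. We arrange that the three states return three fixed vectors corresponding to these possibilities. The secret determines only which vector belongs to the heavier state. A sample therefore carries $O(\delta^2)$ information, and learning all the strings takes $\Omega(Kh/\delta^2)$ samples.

This property must also hold far from the tree, since one point at which distant edges interact could expose the labels. We represent edges by nested smooth *walls*, arranged so that only adjacent walls overlap.

## 6 Limitation

The lower bounds concern one gradient per step, without labels or function values. They do not cover two-point methods such as MaC-SPIDER. The hard chain depends on $\epsilon$, as it must: for a fixed $\pi$ and small $\delta$ we have $\pi^\delta=\pi$, so Lemma 4.1 gives accurate gradients at logarithmic cost.

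Theorem 4.3 requires knowledge of $\pi$, and its gain is purely asymptotic. The gap between a polylogarithm and an iterated logarithm remains open, as does the case of two states.

## 7 Conclusion

For a fixed hitting time $\tau\ge4$, hidden states and one gradient per step, the optimal exponents are $4$ under smoothness and $3$ under mean-squared smoothness. Three nearly equiprobable states force both exponents. Nevertheless, when $\pi$ is known, no family of chains with bounded hitting time forces the full rates $\epsilon^{-4}$ and $\epsilon^{-3}$.

## A Constructions of the Markov Chain and the Hard Function

Constants in Appendices A–C are numerical.

### A.1 Construction of the chain

Let $\mathcal S=\{0,1,2\}$ and $0<\delta\le1/4$. Every row of $P$ equals the distribution
$$\pi(U)=\delta\,\mathbf 1\{0\in U\}+(1-\delta)|U|/3.\tag{1}$$
Then $\tau_{hit}=3/(1-\delta)\le4$ and $\mathrm{KL}(\pi\|\mathrm{uniform})\le\chi^2(\pi\|\mathrm{uniform})=2\delta^2$.

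### A.2 Construction of the function

Fix integers $h\ge2$ and $K\ge1$. Write $x=(x^1,\dots,x^K)$ with blocks $x^k\in\mathbb R^h$. The secret is $\omega=(\omega^1,\dots,\omega^K)$ with $\omega^k\in\{\pm1\}^h$. Put $\xi^k_j=\omega^k_jx^k_j$. We say that $x$ *matches block $k$* if $\xi^k_j>0$ for all $j$.

Let $\beta=\log(2h)$. For at most $2h$ numbers, define
$$\operatorname{smin}(z)=-\beta^{-1}\log\sum_je^{-\beta z_j}.$$
This lies in $[\min z-1,\min z]$, and is strictly below $\min z$ when there are at least two entries. Its gradient is a probability vector, and its Hessian has norm at most $\beta$.

Fix a smooth nondecreasing function $R$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$\psi(y)=\int_{-\infty}^y\big(R(t+3)-R(t-4)\big)\,dt.$$
Then $\psi$ increases from $0$ to $7$, and its derivatives vanish outside $(-3,5)$. Moreover,
$$\psi'(y)+\psi'(y-7)=1\qquad(-2\le y\le11).\tag{2}$$

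**Walls.** For a string $v\in\{\pm1\}^i$ with $1\le i\le h$, define
$$y_{k,v}(x)=\operatorname{smin}\Big(\big(v_jx^k_j-8(i-j)\big)_{j\le i},\ \big(\xi^{k-1}_j-8i\big)_{j\le h}\Big),$$
omitting the second family when $k=1$. The walls of block $k$ are
$$W^-_{k,v}=\psi(y_{k,v}),\qquad W^+_{k,v}=\psi(y_{k,v}-7).$$
They depend on the secret only through $\omega^{k-1}$. The objective is
$$F(x)=\frac1{4h}\sum_{k,j}\sqrt{1+(x^k_j)^2}\ -\ \sum_k\ \sum_{v\text{ nonempty prefix of }\omega^k}\big(W^-_{k,v}+W^+_{k,v}\big)(x).$$

**Labels.** Append a $+1$ to $\omega^k$, and label the strings of length at most $h+1$ by states. The empty string has label $0$. If $v$ has label $0$, the child that continues the extended $\omega^k$ gets $0$ and the other child gets $1$. Otherwise the children $v+$ and $v-$ get $1$ and $2$. Denote the label by $\ell_k$, and put
$$U^-_{k,v}=\{\ell_k(v)\},\qquad U^+_{k,v}=\{\ell_k(v+),\ell_k(v-)\}.$$
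Then $|U^+_{k,v}|=2$ and $U^-_{k,v}\subset U^+_{k,v}$. Each of these sets contains $0$ exactly when $v$ is a prefix of $\omega^k$.

**Sample functions.** Define gates, cutoffs and noise terms by
$$G_k=R(\operatorname{smin}(\xi^k)),\qquad \Theta_k=1-R\Big(\sum_{l\ge k}G_l\Big),$$
$$Z_k(x;s)=\frac1\delta\sum_{v,\pm}\big(\pi(U^\pm_{k,v})-\mathbf 1\{s\in U^\pm_{k,v}\}\big)W^\pm_{k,v}(x).$$
Set
$$f(x;s)=F(x)+\sum_k\Theta_k(x)Z_k(x;s).$$
Each $Z_k$ has mean zero under $\pi$, so $\mathbb E_\pi f=F$.

Call $W^-_{k,v}$ *active* at $x$ if $-3<y_{k,v}<5$, and $W^+_{k,v}$ active if $4<y_{k,v}<12$. Inactive walls have zero gradient and Hessian.

**Lemma A.1.** Fix $k$ and $x$, and omit the index $k$. At most two strings of each length satisfy $y_v>-3$. The active walls are contained in a family of one of the forms
$$\{W^-_v,W^+_v\}\qquad\text{or}\qquad\{W^+_p,W^-_{p+},W^-_{p-}\},$$
where $W_p^+$ is omitted if $p$ is empty.

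*Proof.* If $v$ has length $i$ and $y_v>-3$, then $v_jx_j>5$ for all $j<i$. This determines all but the last sign of $v$ and proves the first claim.

If no string has $y_v>-3$, no wall is active. Otherwise take a longest such $v$, with length $i$, parent $p$ and sibling $v'$. Any $u$ with $y_u>-3$ satisfies $u_jx_j>-3$ at all its indices, so it agrees with $v$ at those below $i$. Thus $u$ is $v$, $v'$ or an ancestor of $v$.

Passing to a parent removes one entry from the soft minimum and adds $8$ to the others. Hence $y_p\ge y_v+8>5$, and earlier ancestors have value above $13$. Only $W_p^+$, $W_v^\pm$ and $W_{v'}^\pm$ can therefore be active.

If $W_v^+$ is active, then $y_v>4$. This gives $y_p>12$ and $y_{v'}\le-v_ix_i<-4$, leaving only $W_v^\pm$. The case of $W^+_{v'}$ is symmetric. Otherwise the active walls lie in the second family. ∎

**Lemma A.2.** For a numerical constant $C_0$, the following hold.

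1. $F(0)-\inf F\le14hK$ and $\|\nabla^2F\|\le C_0\beta$.
2. $\|\nabla f(\cdot;s)-\nabla F\|\le C_0h/\delta$ and $\|\nabla^2f(\cdot;s)\|\le C_0h\beta/\delta$.
3. If $x$ fails to match some block, then $\|\nabla F(x)\|\ge1/(6h)$.

*Proof.* (1) The first sum in $F$ is minimized at $0$, and the second lies in $[0,14hK]$. Each block has at most three active walls, each with Hessian $O(\beta)$. Each coordinate occurs in the walls of at most two blocks. This gives the Hessian bound.

(2) Let $k$ be the largest index such that $k=1$ or $\min_j\xi^{k-1}_j\ge5$. Near $x$, all walls of later blocks vanish. If $k>1$, then $G_{k-1}=1$ near $x$, so all earlier cutoffs vanish. Thus $f=F+\Theta_kZ_k$ near $x$.

By Lemma A.1,
$$|Z_k|\le28h/\delta,\qquad \|\nabla Z_k\|=O(1/\delta),\qquad \|\nabla^2Z_k\|=O(\beta/\delta).$$
The derivatives of $\Theta_k$ vanish unless $\sum_{l\ge k}G_l<1$. Since $R\ge0$ and $R''$ is bounded, we have $(R')^2\le2\|R''\|_\infty R$. The gates use disjoint coordinates, so on this region
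$$\Big\|\nabla\sum_{l\ge k}G_l\Big\|^2=\sum_{l\ge k}\|\nabla G_l\|^2=O\Big(\sum_{l\ge k}G_l\Big)=O(1).$$
The Hessian of this sum is block diagonal with norm $O(\beta)$. Hence $\|\nabla\Theta_k\|=O(1)$ and $\|\nabla^2\Theta_k\|=O(\beta)$. The product rule proves (2).

(3) Work in the coordinates $\xi$, in which every wall occurring in $F$ is nondecreasing. Let $k$ be the first block containing a coordinate below $8$. If some $\xi^k_j\le-1$, then $\partial F/\partial\xi^k_j\le-1/(4\sqrt2h)$, and we are done.

Otherwise put $z_0=\min_j\xi_j^{k-1}\ge8$, with $z_0=\infty$ if $k=1$. Define $z_i=\min\{\xi_i^k,z_{i-1}-8\}$. This is the ordinary minimum of the entries defining $y_{k,v}$ for the prefix $v$ of length $i$. Some $z_i$ is below $8$, and the first such value exceeds $-1$. The corresponding prefix has $-2<y_{k,v}<8$.

Increase all coordinates of blocks $k-1$ and $k$ at unit speed. By (2), the two walls of $v$ contribute $-1$ to the derivative of $F$. The other walls contribute at most $0$, and the first sum contributes at most $1/2$. Hence $\|\nabla F\|\ge1/(2\sqrt{2h})\ge1/(6h)$. ∎

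## B Lower Bound for the Smooth Setting

For $0\le k<K$, obtain $f^{(k)}$ from $f$ by deleting the gates $G_l$ with $l>k$ and the walls of blocks beyond $k+1$. It depends only on $\omega^1,\dots,\omega^{k+1}$. If $x$ matches no block beyond $k$, the deleted terms vanish near $x$, so $\nabla f(x;s)=\nabla f^{(k)}(x;s)$.

**Lemma B.1.** There are fixed maps $\Psi_k$, and permutations $\rho$ of $\mathcal S$ depending on $x,\omega^1,\dots,\omega^{k+1}$, such that
$$\nabla f^{(k)}(x;s)=\Psi_k(x,\omega^1,\dots,\omega^k,\rho(s)).$$

*Proof.* If $k\ge1$ and $\min_j\xi_j^k<5$, the walls of block $k+1$ vanish near $x$. Take $\rho$ to be the identity.

Otherwise the cutoffs with indices at most $k$ vanish near $x$, and the cutoff with index $k+1$ equals one. By (1), a wall of block $k+1$ with associated set $U$ then has total coefficient
$$-\delta^{-1}\big(\mathbf 1\{s\in U\}-(1-\delta)|U|/3\big).$$
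Thus $s$ and $\omega^{k+1}$ affect the gradient only through the indicators of the active walls.

The family supplied by Lemma A.1 depends only on $x$ and $\omega^k$. As $s$ ranges over the three states, the indicator vector of the first family takes each of the values
$$(1,1),\quad(0,1),\quad(0,0)$$
exactly once. For the second family the values are
$$(1,1,0),\quad(1,0,1),\quad(0,0,0),$$
with the first entry dropped if $p$ is empty. These lists do not depend on $\omega^{k+1}$. Let $\rho(s)$ be the position of the vector in the relevant list. ∎

**Lemma B.2.** Let $N=\lfloor hK/(100\delta^2)\rfloor$. Suppose $hK\ge30$, $N\le2^{h/2}$ and $NK\le2^h/8$. Draw $\omega$ uniformly, and count an algorithm's output as its final query point. With probability at least $3/4$, none of its first $N$ points matches all blocks.

*Proof.* Consider an auxiliary run with a counter $k_0=0$. At time $t$, set $k_t=k_{t-1}+1$ if $x_t$ matches block $k_{t-1}+1$, and $k_t=k_{t-1}$ otherwise. Stop if $k_t=K$. Otherwise answer with $\nabla f^{(k_t)}(x_t;s_t)$.

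Say that a *jump* occurs if $x_t$ matches a block $l\ge k_{t-1}+2$. Fix $t$ and $l$. The event $\{k_{t-1}\le l-2\}$, and the point $x_t$ on that event, are determined by the seed, the states and $\omega^1,\dots,\omega^{l-1}$. A jump at $(t,l)$ therefore has probability at most $2^{-h}$. The probability of any jump by time $N$ is at most $1/8$.

Without jumps, the real and auxiliary runs agree until the counter reaches $K$, and a point matching all blocks makes it reach $K$. Let $\mathcal E$ be the event that this happens by time $N$ in the auxiliary run. It remains to show that $\mathbb P(\mathcal E)\le1/8$.

By Lemma B.1, the answer at time $t$ is $\Psi_{k_t}(x_t,\omega^1,\dots,\omega^{k_t},J_t)$. Given $\omega$ and the past, the law of $J_t$ is a permutation of $\pi$. Let $\mathbb Q$ be the law obtained by making the $J_t$ independent and uniform. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\delta^2N$.

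Under $\mathbb Q$, fix the seed and all $J_t$. The $K$ times at which the counter increases then determine $\omega$. Indeed, the point at the first such time determines $\omega^1$, the point at the second determines $\omega^2$, and so on. At most $N^K$ secrets therefore lead to $\mathcal E$, and $\mathbb Q(\mathcal E)\le2^{-hK/2}$. By data processing,
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{hK/50+\log2}{(hK/2)\log2}\le\frac18.\qquad∎$$

**Proof of the first bound in Theorem 3.1.** Take
$$h=\lceil12\log_2(1/\epsilon)\rceil,\qquad \kappa=24h\epsilon,\qquad \delta=C_0h\kappa/\sigma,$$
$$\lambda=C_0\beta\kappa/L,\qquad K=\lfloor\Delta/(14h\kappa\lambda)\rfloor.$$
Use the instance $f^*(x;s)=\kappa\lambda f(x/\lambda;s)$. By Lemma A.2, its mean $F^*$ belongs to $\mathcal F(\Delta,L)$ and its noise is bounded by $\sigma$. Also $\|\nabla F^*\|\ge4\epsilon$ at every point that fails to match some block.

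For small $\epsilon$ we have $\delta\le1/4$, $1\le K\le\epsilon^{-3}$, $h\ge30$ and $N\le\epsilon^{-5}$. Hence Lemma B.2 applies.

Suppose an algorithm takes at most $N/4$ expected steps for every $\omega$. With probability at least $3/4$, its output is among its first $N$ points. With probability at least $1/2$, the output therefore fails to match some block. For some $\omega$ this gives $\mathbb E\|\nabla F^*(\hat x)\|\ge2\epsilon$, so the algorithm is not admissible. Consequently,
$$N^\epsilon(\tau)\ge\frac N4=\Omega\Big(\frac{L\Delta\sigma^2}{h^6\beta\epsilon^4}\Big).$$
Since $\beta\le h$, the bound follows. ∎

## C Lower Bound for the Mean-squared Smooth Setting

Keep $h,\kappa,\delta$ and the formula for $K$, but take
$$\lambda=\frac{C_0h\beta\kappa}{\delta L}=\frac{\beta\sigma}{L}.$$
Lemma A.2(2) now makes every $f^*(\cdot;s)$ $L$-smooth. The bounds on the gap, the noise and the gradient norm are unchanged. The hypotheses of Lemma B.2 again hold for small $\epsilon$. Since $hK=\Theta(L\Delta/(h\beta\epsilon\sigma))$, the same argument gives
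$$\bar N^\epsilon(\tau)=\Omega\Big(\frac{hK}{\delta^2}\Big)=\Omega\Big(\frac{L\Delta\sigma}{h^5\beta\epsilon^3}\Big).\qquad∎$$

## D Convergence Analysis of Algorithm 1

All error bounds for a new batch hold conditionally on the past. We take $\epsilon$ sufficiently small throughout, so that $A$ and $m$ are large.

### D.1 Proof of Lemma 4.1

We first bound the error of empirical frequencies. Fix a state $y$. Let $q(s)\in[0,\tau]$ be the mean time to reach $y$ from $s$, with $q(y)=0$. Kac's formula gives $q-Pq=1-\mathbf 1_y/\pi_y$.

Summing this identity along $n$ steps produces a boundary term and $n-1$ martingale differences, each bounded by $\tau$. Hence, from any starting state, the empirical distribution $\hat\pi$ satisfies
$$\mathbb E\sum_y\pi_y(\hat\pi_y/\pi_y-1)^2\le2\tau^2/n.$$
By Cauchy–Schwarz, for the mean $\bar g$ of $n$ gradients at a fixed point,
$$\mathbb E\|\hat\pi-\pi\|_1^2\le2\tau^2/n,\qquad \mathbb E\|\bar g-\nabla F\|^2\le2\tau^2\sigma^2/n.\tag{3}$$

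(1) Choose a basis of $V_\delta$ from its defining vectors. Each basis vector has inner product at most $\delta$ with $\pi$ in absolute value. Only finitely many such bases exist in dimensions up to $\tau$. The projection of $\pi$ onto $V_\delta$ therefore has $\ell_1$ norm at most $C\delta$.

Choose $\delta_*\le1/\tau$ small enough that the rescaling is defined and $\|\pi^\delta-\pi\|_1\le C\delta$. The entries of $\pi^\delta-\pi$ sum to zero, and $\|g(x;s)-\nabla F(x)\|\le\sigma\sqrt\tau$. Under Assumption 2.2, each $g(\cdot;s)$ is $\sqrt\tau L$-Lipschitz. Both claims follow.

(2) One trial draws $\lceil32\tau^2/\delta^2\rceil$ gradients at $x$. For each distinct observed value $z$, choose a set $U_z$ for which $\pi(U_z)$ is closest to the frequency of $z$. The trial returns
$$\bar g+\sum_z\pi^\delta(U_z)(z-\bar g).$$
By (3), with probability at least $3/4$ we have $\|\hat\pi-\pi\|_1\le\delta/2$. On this event every state is visited, and $\pi(U_z)$ is within $\delta$ of the probability of $U'_z=\{s:g(x;s)=z\}$. Thus $\pi^\delta(U_z)=\pi^\delta(U'_z)$, and the trial returns exactly $\nabla F^\delta(x)$.

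In every case, $\pi^\delta(U_z)$ is within $C\delta+\|\hat\pi-\pi\|_1$ of the frequency of $z$. The error of a trial is therefore at most $C\sigma(\delta+\|\hat\pi-\pi\|_1)$, and its second moment is at most $C\delta^2\sigma^2$.

Run $r$ trials and return the most frequent result. By the Azuma–Hoeffding inequality, it is wrong with probability at most $e^{-r/8}$. By Cauchy–Schwarz, its expected error is at most $C\delta\sigma\sqrt r\,e^{-r/16}$. Taking $r=\lceil C\log(2+\delta\sigma/\eta)\rceil$ proves the claim. ∎

### D.2 Building the tree

From now on we use the rescaled units. Put $B=\alpha_{i+1}/\alpha_i$ and let $0<\eta<1$. Whenever $2^j\delta_{i+1}\le\delta_*$, Lemma 4.1 estimates $\nabla F^{2^j\delta_{i+1}}$ with expected error $\eta$ at cost
$$Cb\,4^{-j}B^{-2}\log(2^jAB/\eta).\tag{4}$$

**Tracking in the mean-squared smooth setting.** Consider a path of speed at most one on $[0,1]$, which may be chosen online. We maintain an estimate $\hat G$ of $\nabla\bar F$ along it.

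Take the largest $J$ with $2^J\delta_{i+1}\le\delta_*$. Write $\bar F=\sum_{j=0}^JF_j$, where
$$F_j=F^{2^j\delta_{i+1}}-F^{2^{j+1}\delta_{i+1}}\quad(j<J),\qquad F_J=F^{2^J\delta_{i+1}}.$$
Since $M=1/(C_1\delta_i)$, each $\nabla F_j$ is $C2^jB$-Lipschitz.

Re-estimate $\nabla F_j$ at $\lceil C2^jB(j+1)^2/\eta\rceil$ equally spaced times starting at $0$, with expected error $\eta/(4(j+1)^2)$. For a suitable $C$, the drift between updates is at most the same amount. The sum $\hat G$ of the latest estimates then has expected error at most $\eta$ at each time. By (4), the costs decay geometrically in $j$ up to polynomial factors. Their total is at most $Cb\log(AB/\eta)/(B\eta)$.

**Values of the surrogate.** For $\|x'-x\|\le1$, we estimate $\bar F(x')-\bar F(x)$ with expected error at most $\eta$. In the mean-squared smooth setting, integrate $\hat G$ along the segment. In the smooth setting, $\langle\nabla\bar F,x'-x\rangle$ varies by at most $1+2A$ on the segment. It then suffices to average its estimates at $CA^2/\eta^2$ uniformly random points. In both cases the cost is at most
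$$CbA^2\log(AB/\eta)/(B\eta^2).\tag{5}$$

**Candidates.** At a node $u$, draw $\lceil C\sqrt b/\eta\rceil$ gradients. Let $\Lambda_u$ be the set of vectors $\sum_s\pi_sz(s)$, where $z$ ranges over all maps from states to observed values. It has at most $\tau^\tau$ elements, and contains $\nabla F(x_u)$ if every state was visited. All its elements are within $C\sqrt b$ of $\nabla F(x_u)$. By (3), the probability of missing a state is at most $C$ divided by the batch size. Thus $\mathbb E\operatorname{dist}(\nabla F(x_u),\Lambda_u)\le\eta$.

**Edges.** For each $v\in\Lambda_u$, start at $y_0=x_u$ and take $\lceil M\rceil$ steps
$$y_{t+1}=y_t-\frac{d_t}{\lceil M\rceil\|d_t\|},$$
staying in place if $d_t=0$. In the smooth setting there is one step, with $d_0=v$. In the other setting, $d_t=v+\hat G(y_t)-\hat G(y_0)$. The endpoint is a child $c$ of $u$. Smoothness gives
$$F(y_t)-F(y_{t+1})\ge\frac{\|\nabla F(y_t)\|-2\|d_t-\nabla F(y_t)\|-1/2}{\lceil M\rceil}.$$
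In the mean-squared smooth setting, $\|\nabla\Gamma(y_t)-\nabla\Gamma(y_0)\|\le1$. Summing over $t$, in both settings the edge $e=(u,c)$ satisfies
$$F(x_u)-F(x_c)\ge g_e-2\|v-\nabla F(x_u)\|-3-\zeta_e.\tag{6}$$
Here $\zeta_e\ge0$ collects the tracking errors, and $\mathbb E\zeta_e\le4\eta$.

Define $\varphi$ by summing the estimated surrogate differences along the edges. Let $X$ be the sum, over all edges $e=(u,c)$, of three errors: $\zeta_e$, $2\operatorname{dist}(\nabla F(x_u),\Lambda_u)$, and the absolute error of the surrogate difference. There are at most $e^{CH}$ edges. Taking $\eta=e^{-C'H}$ with $C'=C'(\tau)$ large gives
$$\mathbb EX\le1.\tag{7}$$

By (5), the whole tree costs at most $e^{CH}\big(b\log(AB)/B+\sqrt b\big)$ samples. Now
$$H=\exp(O(\alpha_i^6)),\qquad B=\exp(\exp(\exp\alpha_i))/\alpha_i\le\log(1/\epsilon).$$
The cost is therefore at most $b$.

### D.3 Proof of Proposition 4.2

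**Tests.** Consider line 4 for a guess that skips $k'$ levels. The difference $\varphi(u')-\varphi(y)$ estimates the surrogate part with error at most $X$.

To estimate $\Gamma(x_{u'})-\Gamma(x_y)$, average $\langle\nabla F-\nabla\bar F,x_{u'}-x_y\rangle$ over $\lceil9A^2m^4\rceil$ uniformly random points of the segment. At each point, estimate both gradients with expected error $1/(3m^2)$ using (3) and (4). This part has expected error at most $k'/m^2$ and costs at most $Cm^9b$.

There are fewer than $2^m$ possible tests, and their values of $k'$ sum to $mH/2$. Their total cost is at most $bH/m$. If $Y$ is the sum of the absolute errors of the tests performed, then
$$\mathbb EY\le H/(2m)+2^m\le H/m.\tag{8}$$

**Surplus.** The walk defines a root-to-leaf path, including the stretches skipped by accepted guesses. Define the *surplus* $S$ of a stretch as its decrease in $F$ minus its number of edges. Surpluses add along the path.

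For a paid step $e$ with batch mean $\bar g$, the nearest candidate satisfies
$$\|v-\nabla F\|\le2\|\bar g-\nabla F\|+\operatorname{dist}(\nabla F,\Lambda_u).$$
By (3), $\mathbb E\|\bar g-\nabla F\|\le1/4$. Whether a step is paid, and its weight, are determined before its batch is drawn. Let $Q$ be the number of paid steps. Then (6) and (7) give
$$\mathbb E\sum_{e\text{ paid}}w_eS_e\ge\mathbb E\sum_{e\text{ paid}}w_eg_e-5\,\mathbb EW-1,\qquad \mathbb E\sum_{e\text{ paid}}S_e\ge-5\,\mathbb EQ-1.\tag{9}$$

An accepted guess has surplus at least minus its test error. Suppose instead that $y$ is rejected, and let $z$ be the node returned by the ensuing call. The node $z$ competed with $y$ in line 3. Since $\Gamma$ is $A$-Lipschitz,
$$F(x_y)-F(x_z)\le\varphi(y)-\varphi(z)+X+A\|x_y-p\|+A\|x_z-p\|\le X+2A\|x_z-p\|.$$
The rejected stretch therefore satisfies
$$S\le\text{test error}+X+2A\|x_z-2x_{u'}+x_u\|.\tag{10}$$

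**Summing over scales.** For a dyadic depth interval $I$, let $d_I$ be the displacement of the path over $I$. Let $I_1,I_2$ be its halves. The parallelogram identity reads
$$\frac{\|d_{I_1}-d_{I_2}\|^2}{|I|}=\frac{\|d_{I_1}\|^2}{|I_1|}+\frac{\|d_{I_2}\|^2}{|I_2|}-\frac{\|d_I\|^2}{|I|}.$$
Sum this over all dyadic intervals longer than $2^m$. The right side telescopes to at most $H$, because every edge has length at most one. These intervals have total length $mH$, so Cauchy–Schwarz gives
$$\sum_I\|d_{I_1}-d_{I_2}\|\le H\sqrt m.$$

Now sum (10) over all rejected stretches. A paid step $e$ lies in exactly $mw_e$ of them, and an accepted guess lies in at most $m$. Hence
$$m\sum_{e\text{ paid}}w_eS_e\le(m+1)Y+2^mX+2AH\sqrt m.$$
Taking expectations and using (7)–(9) gives
$$\mathbb E\sum_{e\text{ paid}}w_eg_e\le5\,\mathbb EW+3AH/\sqrt m,$$
which is the first assertion.

**Counting paid steps.** Number the depth intervals of length $2^m$ from $0$ to $2^m-1$. For a paid step in interval $t$, the number $mw_e$ is the number of ones in the binary expansion of $t$. By Chebyshev's inequality, at most a fraction $4/m$ of these indices have fewer than $m/4$ ones. Therefore
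$$Q\le4W+4H/m.$$
Adding the costs of the tree, the tests and the paid steps gives the sample bound. Finally, $D$ equals $H$ plus the total surplus, so (8) and (9) give
$$\mathbb ED\ge H-5\,\mathbb EQ-1-H/m\ge H/2-20\,\mathbb EW.\qquad∎$$

### D.4 Proof of Theorem 4.3

Let $\nu$ be the number of phases and put $W_*=\gamma T$. For small $\epsilon$ we have $\gamma\le1$ and $H\le W_*$. The total weight thus never exceeds $2W_*$.

Sum the second inequality of Proposition 4.2 over the first $\min\{\nu,r\}$ phases. The total decrease in $F$ is at most $T$. Letting $r\to\infty$ gives
$$H\,\mathbb E\nu\le2T+80W_*.$$
In particular, the algorithm stops almost surely. Summing the first inequality gives
$$\mathbb E\sum_{e\text{ paid}}w_eg_e\le10W_*+\gamma(2T+80W_*)\le92W_*.$$
The final total weight is at least $W_*$, so the output has expected gradient norm at most $92$. In the original units this is $92a<\epsilon$.

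The expected number of samples is at most
$$b\big(8W_*+6H\,\mathbb E\nu/m\big)\le Cb\gamma T\le CbT/A^2.$$
In the smooth setting $T=L\Delta/a^2$. In the mean-squared smooth setting $T=AL\Delta/(a\sigma)$. Since $b\le C\sigma^2/\epsilon^2$ and $A\ge\alpha_0=\log^{(3\tau+4)}(1/\epsilon)$, both bounds follow. ∎
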